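# How Many Constraint Violations Does Constrained Federated Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching methods for constrained federated learning (FL) locate the feasible region by stepping outside it, and they have been compared empirically by how often they do so. We determine how often this is necessary. Consider a convex $G$-Lipschitz problem in dimension $d\ge2$, a feasible starting point within distance $D$ of a solution, and a tolerance $\epsilon$. We prove that every protocol that finishes in $T\lesssim GD/\epsilon$ rounds must, in the worst case, evaluate
$$\Omega\Big(d\log\Big(1+\frac{G^2D^2}{d\,\epsilon^2T^2}\Big)\Big)$$
infeasible models. This is the oracle complexity of convex minimization at the coarser accuracy $\epsilon T$. The bound allows randomization, unlimited local steps and unlimited bandwidth. We then introduce *Federated Switching Cutting Planes* (FedSCP), which attains the bound with $T$ replaced by $T/\log(GD/\epsilon)$, once $T$ exceeds a threshold linear in $d$. FedSCP uses at most one query per client per round and supports unbiased uplink compression. We also determine the optimal total and peak violation up to logarithmic factors.

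## 1. Introduction

A server and $n$ clients seek
$$w^*\in\arg\min_{w\in\mathbb R^d}\Big\{f(w):=\frac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\frac1n\sum_{j=1}^ng_j(w)\le0\Big\},\tag{1}$$
where only client $j$ can evaluate $f_j$ and $g_j$. When $g$ describes a safety limit, each evaluation of a model with $g(w)>\epsilon$ is costly. We call such a model a *violation*.

Upadhyay, Moon and Hashemi [21] solve (1) with the switching method FedSGM. Their experiment ranks two switching rules by the number of violations in a fixed number of rounds: about 32 for hard switching and 8 for soft switching, out of 100. Their theorems assert only that some round is free of violation. We ask for the smallest number of violations that any method can guarantee within $T$ rounds. Three features of the problem bear on the answer.

**(i) An unknown boundary.** Steps of length about $\epsilon/G$ are harmless, but about $GD/\epsilon$ of them are needed to cross the domain. A shorter deadline forces longer steps.

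**(ii) Compressed communication.** Function values are cheap to send and gradients are expensive. One might expect a narrow uplink to cause more violations.

**(iii) Local computation.** A client can take many short steps in one round, which might seem to remove the conflict in (i). However, it sees only $g_j$, while feasibility is determined by $g$.

**Limitations of existing approaches.** Switching methods [19] and their federated versions [11, 21, 22] control the feasibility of the output, without a sharp bound on the number of violations. Classical cutting-plane methods [17] use $O(d\log(GD/\epsilon))$ queries, most of which may be infeasible. At the other extreme, safe optimization forbids violations altogether. It includes barrier and primal-dual methods for smooth problems [23, 24], and Polyak feasibility steps for nonsmooth constraints with a strictly feasible starting point [10]. Failure budgets have been considered in Bayesian optimization [16] and in the one-dimensional egg-dropping problem [3]. We know of no earlier minimax trade-off between rounds and violations for first-order convex optimization, even in the centralized setting.

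**Contributions.** Define
$$N_d(\delta):=d\log\Big(1+\frac{G^2D^2}{d\delta^2}\Big),\qquad L:=\log\frac{8GD}{\epsilon}.$$
The function $N_d(\delta)$ interpolates between the classical oracle complexities $(GD/\delta)^2$ and $d\log(GD/\delta)$ of convex minimization to accuracy $\delta$ [17].

- We prove that $\Omega(N_d(\epsilon T))$ violations are necessary. Local steps and bandwidth cannot lower this bound, even when the objective is known and the local constraints differ by at most $3\epsilon$ everywhere.
- We give an algorithm with $O(N_d(\epsilon T/L))$ violations. Compression changes only the shortest deadline that it can meet. Its main device is a point that is simultaneously the centroid of several log-concave measures.
- We show that the optimal total violation is $\frac{GD}{T}\min\{\sqrt d,\frac{GD}{\epsilon T}\}$ and the optimal peak violation is $GD/T$, up to logarithmic factors.

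## 2. Problem Setup and Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, and let $\mathbb B(w,r)$ be a Euclidean ball. Logarithms are natural, and $c,C$ are positive absolute constants. The symbol $\nabla h(w)$ denotes the subgradient returned by the oracle, whose selection rule is part of the instance. A point $\bar w$ is an *$\epsilon$-solution* if $f(\bar w)-f(w^*)\le\epsilon$ and $g(\bar w)\le\epsilon$. We assume $0<\epsilon\le GD$.

In each round, the server first sends messages to the clients. Each client then makes finitely many adaptive queries for values and subgradients of its own functions, and replies. For $\tau\ge\epsilon$, let $V(\tau)$ count the distinct points with $g(w)>\tau$ that are queried by some client or returned as output. Local iterates therefore count, since they too are evaluated. The *number of violations* is $V:=V(\epsilon)$. The *total violation* $S$ is the sum of $[g(w)-\epsilon]_+$ over the distinct queried and returned points.

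**Assumption 1** *All $f_j$ and $g_j$ are convex and $G$-Lipschitz on $\mathbb R^d$. The starting point satisfies $g(w_0)\le0$ and $\|w_0-w^*\|\le D$ for some solution $w^*$. The constants $G$ and $D$ are known.*

**Assumption 2 (Unbiased Compression)** *Client $j$ uploads vectors through a random map $\mathcal C_j$, drawn afresh at each use, with $\mathbb E\,\mathcal C_j(v)=v$ and $\mathbb E\|\mathcal C_j(v)-v\|^2\le q_u\|v\|^2$ for a known $q_u\ge0$.*

Assumption 2 is used only for the upper bound. There each client sends at most one compressed vector and two scalars per round. As in [21], scalars and downlink messages are exact.

## 3. FedSCP: Federated Switching Cutting Planes

FedSCP keeps an *anchor* $x_t$ with $g(x_t)\le\epsilon/2$. It also keeps a convex set $K_t$ of pairs $(w,\zeta)$ that may still represent a good model and its objective value. The server selects a *target* $(z_t,\zeta_t)\in K_t$, and the clients evaluate
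$$y_t=(1-\alpha)x_t+\alpha z_t,\qquad\alpha=40L/T.$$
The server then switches between three actions.

1. If $g(y_t)>\epsilon/2$, it cuts $K_t$ using a subgradient of $g$.
2. Otherwise, if $f(y_t)>(1-\alpha)f(x_t)+\alpha\zeta_t$, it cuts $K_t$ using a subgradient of $f$.
3. Otherwise, it moves the anchor to $y_t$. No vector is uploaded.

Algorithm 1 in Appendix A gives the details.

**Motivation for the Choice of Target.** By convexity, a violation at $y_t$ gives a cut that excludes $z_t$ by a margin of $\epsilon/(2\alpha)\asymp\epsilon T/L$. We therefore need a cutting-plane rule that makes $O(dL)$ cuts in total and only $O(N_d(\epsilon T/L))$ cuts of this depth. The centroid of a fine measure achieves the first goal, and the centroid of a coarse measure achieves the second. These centroids generally differ. We tilt the two measures exponentially in opposite directions until their centroids agree. The tilts cancel at $w^*$, so both guarantees survive.

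Several ingredients have precedents. Querying between an anchor and a target appears in in-out separation [2], quasi-monotone methods [18] and anytime online-to-batch conversion [7]. Controlling the depth of cuts is the subject of low-regret cutting-plane methods [8], and potentials at several scales are used in contextual search [14]. Gaussian-weighted centroids appear in [6], and exponential tilts underlie the entropic barrier [5]. Our Gaussian comparison argument follows [12]. The lower bound uses nested hidden signs, as in [4, 17], and alternates ownership between clients, as in [1]. It adds hidden offsets, which make discovering a sign cost either time or a violation.

**Theorem 1 (Upper bound)** *Suppose Assumptions 1 and 2 hold. Let $\Gamma=1$ if $q_u=0$ and $\Gamma=5(1+q_u)L$ otherwise, and let $T\ge70\,\Gamma dL$. Fix levels $\tau_1,\dots,\tau_m\ge\epsilon$ and weights $\omega_1,\dots,\omega_m>0$. Then FedSCP uses at most $T$ rounds in expectation. Almost surely, it returns an $\epsilon$-solution, every query satisfies $g\le\epsilon/2+160\,GDL/T$, and*
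$$\sum_{i=1}^m\omega_iV(\tau_i)\le33\sum_{i=1}^m\omega_i\,N_d\Big(\frac{\tau_iT}{640L}\Big).$$
*In particular, the single level $\tau_1=\epsilon$ gives $V\le C\,N_d(\epsilon T/L)$. When $q_u=0$, the algorithm is deterministic.*

**Theorem 2 (Lower bound)** *Let $n\ge2$, $d\ge2$ and $1\le T\le2^{-17}GD/\epsilon$. Consider a randomized protocol with arbitrary messages and arbitrarily many local steps. Suppose that on every instance satisfying Assumption 1, it uses at most $T$ rounds in expectation and returns an $\epsilon$-solution with probability at least $1/2$. Then on some such instance,*
$$\mathbb E\,V\ge c\,N_d(\epsilon T).$$

Let $V^*$ and $S^*$ be the minimax expected values of $V$ and $S$ over the protocols in Theorem 2, and put $R:=GD/(\epsilon T)$.

**Corollary 3 (Rounds versus violations)** *If $n,d\ge2$ and $70\,\Gamma dL\le T\le2^{-18}GD/\epsilon$, then*
$$c\,N_d(\epsilon T)\le V^*\le C\,N_d(\epsilon T/L),$$
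$$c\,\frac{GD}{T}\min\{\sqrt d,R\}\le S^*\le C\,\frac{GDL}{T}\min\{\sqrt d,RL\}.$$
*The same bounds hold for protocols restricted to one query per client per round and to the compressed uplink of Assumption 2.*

All proofs are in Appendix A. We next read these statements in several regimes.

• **$R\le\sqrt d$, i.e., a generous deadline**: Here $cR^2\le V^*\le CR^2L^2$. Up to logarithms, the number of violations is the square of the speedup over $GD/\epsilon$ rounds.

• **$R\ge L\sqrt d$, i.e., a tight deadline**: The bounds match up to a constant factor, and $V^*=\Theta(d\log(R/\sqrt d))$. For fixed $d$ and small $\epsilon$, every deadline $T\le(GD/\epsilon)^{0.99}$ costs $\Omega(dL)$ violations. Thus a method that finishes in $O(dL)$ rounds incurs a number of violations proportional to its number of rounds.

• **A fixed budget of $V$ violations**: Inverting Theorem 2 gives
$$T\ge\frac{c\,GD}{\epsilon\sqrt{V+1}}\,e^{-CV/d}.$$
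On a line, $V$ failures locate a threshold among $M$ positions in $O(VM^{1/V})$ trials [3, 13], so each additional failure improves the exponent. This effect disappears already in dimension two, where a constant budget buys only a constant factor.

• **Peak violation**: Applying Theorem 2 with tolerance $2^{-17}GD/T$ shows that no protocol can keep $g$ below this level at all queried and returned points. The peak bound of Theorem 1 is therefore optimal up to a factor $O(L)$ in the range of Corollary 3.

• **Centralized optimization**: A centralized method with $T$ oracle calls yields a $T$-round protocol for two clients. Both theorems therefore hold with $T$ counting oracle calls and $\Gamma=1$. For $d\le GD/\epsilon$, the condition $T\gtrsim dL$ is then necessary even without constraints [4, 17].

## 4. Conclusion

Up to one logarithmic factor in the deadline, the number of violations needed to solve (1) in $T$ rounds is the oracle complexity of convex minimization at accuracy $\epsilon T$. In the range of Corollary 3, this law is unaffected by local steps and by unbiased compression.

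Some gaps remain. For generous deadlines, our bounds on $V^*$ differ by a factor $O(L^2)$. For $T<70\,\Gamma dL$, we prove only the lower bound. FedSCP needs exact function values, and its server computes log-concave integrals whose cost we have not analyzed. The results are theoretical, and we report no experiments.

## Appendix A. Appendix

By translation and scaling, assume $w_0=0$ and $G=D=1$. Then $L=\log(8/\epsilon)>2$. Set
$$\mathcal X=\mathbb B(0,2),\quad\alpha=\frac{40L}{T},\quad\delta_i=\frac{\tau_i}{16\alpha}=\frac{\tau_iT}{640L},\quad k_i=\frac{\omega_i\,dL}{\sum_{l}\omega_lN_d(\delta_l)}.$$
The hypothesis of Theorem 1 gives $\alpha d\le1$.

The server stores $x_t$, a convex set $K_t\subset\mathcal X\times\mathbb R$, and positive log-concave functions $\nu_t^1,\dots,\nu_t^m$ on $\mathbb R^d$. Define
$$\mu_t(w,\zeta)=\frac{\mathbb 1_{K_t}(w,\zeta)\,[f(x_t)-\zeta]_+^d}{\operatorname{vol}(\mathcal X)},$$
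which is also log-concave. For $\theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^d)^m$, let
$$\Phi_t(\theta)=\log\int e^{\langle\sum_ik_i\theta_i,w\rangle}\mu_t\,dw\,d\zeta+\sum_ik_i\log\int e^{-\langle\theta_i,w\rangle}\nu_t^i\,dw.\tag{2}$$
Put $\Phi_t^*=\inf_\theta\Phi_t(\theta)$, with $\Phi_t^*=-\infty$ if $\int\mu_t=0$. At a minimizer, let $\tilde\mu_t$ and $\tilde\nu_t^i$ be the probability densities proportional to the integrands in (2).

**Algorithm 1: FedSCP$(T,\epsilon,(\tau_i,\omega_i)_{i\le m})$**

1. Set $x_0=0$, collect $f(0)$, and set $K_0=\mathcal X\times[f(0)-1,f(0)]$. Let $\nu_0^i$ be the density of $\mathcal N(0,(\delta_i^2+1/d)I)$.
2. For $t=0,1,\dots$, return $x_t$ if $\Phi_t^*<-4dL$. Otherwise let $(z_t,\zeta_t)$ be the mean of $\tilde\mu_t$, broadcast $y_t=(1-\alpha)x_t+\alpha z_t$, and collect $f(y_t)$ and $g(y_t)$. Perform the first applicable action below, leaving everything else unchanged.
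   - **Constraint cut**, if $g(y_t)>\epsilon/2$. Obtain $\hat\ell$ for $g$ at $y_t$ from Lemma 4, and set $K_{t+1}=K_t\cap\{\hat\ell(w)\le\epsilon/2\}$. For each $i$ with $g(y_t)>\tau_i$, set
   $$\nu_{t+1}^i(w)=\nu_t^i(w)\exp\Big(\frac18-\frac{[\hat\ell(w)-\epsilon/2]_+}{8\delta_i}\Big).\tag{3}$$
   - **Objective cut**, if $f(y_t)>(1-\alpha)f(x_t)+\alpha\zeta_t$. Obtain $\hat\ell$ for $f$ at $y_t$, and set $K_{t+1}=K_t\cap\{\hat\ell(w)\le\zeta\}$.
   - **Move.** Set $x_{t+1}=y_t$.

By induction, $x_t,y_t,z_t\in\mathcal X$ and $g(x_t)\le\epsilon/2$. Since $\zeta_t<f(x_t)$, the values $f(x_t)$ never increase.

### A.1. Lemmas

We use Grünbaum's inequality for log-concave measures [9, 15]: *if $X$ has a log-concave probability density and $a$ is affine, then*
$$\mathbb P\big(a(X)\ge a(\mathbb EX)\big)\ge1/e.\tag{4}$$
The first lemma uses the standard idea of compressing residuals; see, for example, [20].

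**Lemma 4 (Linearization under compression)** *Let $h\in\{f,g\}$, let $y\in\mathcal X$ have been queried, and put $\ell(w)=h(y)+\langle\nabla h(y),w-y\rangle$. In at most $\Gamma$ expected rounds and with no further queries, the server obtains a 2-Lipschitz affine function $\hat\ell$ with $\ell\le\hat\ell\le h+\epsilon/4$ on $\mathcal X$.*

**Proof** Client $j$ starts with $e_j=\nabla h_j(y)$. In each round it sends $v_j=\mathcal C_j(e_j)$, replaces $e_j$ by $e_j-v_j/(1+q_u)$, and sends the new $\|e_j\|^2$. By summing the messages, the server knows $\tilde v=\nabla h(y)-\frac1n\sum_je_j$. It stops once $\frac1n\sum_j\|e_j\|^2\le(\epsilon/32)^2$, at which point $\|\tilde v-\nabla h(y)\|\le\epsilon/32$. Since $\mathcal X$ has diameter 4, the function
$$\hat\ell(w)=h(y)+\langle\tilde v,w-y\rangle+\epsilon/8$$
has the stated properties.

If $q_u=0$, one round suffices. In general, Assumption 2 gives
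$$\mathbb E\Big\|e-\frac{\mathcal C_j(e)}{1+q_u}\Big\|^2\le\Big(1-\frac1{1+q_u}\Big)\|e\|^2.$$
By Markov's inequality, more than $s$ rounds are needed with probability at most $\min\{1,(32/\epsilon)^2e^{-s/(1+q_u)}\}$. Summing over $s\ge0$ bounds the expectation by $2(1+q_u)(L+\log4)+q_u+3\le5(1+q_u)L$. ■

**Lemma 5 (Violations give deep cuts)** *At an objective cut, $\hat\ell(z_t)>\zeta_t$. At a constraint cut, $\hat\ell(z_t)>\epsilon/2$. If $g(y_t)>\tau_i$, then $\hat\ell(z_t)-\epsilon/2>8\delta_i$.*

**Proof** The exact linearization $\ell$ is affine, with $\ell(y_t)=h(y_t)$ and $\ell(x_t)\le h(x_t)$. Hence
$$\hat\ell(z_t)\ge\ell(z_t)\ge\frac{h(y_t)-(1-\alpha)h(x_t)}{\alpha}.$$
For $h=f$, this proves the first claim. For $h=g$, the bound $g(x_t)\le\epsilon/2$ gives $\hat\ell(z_t)-\epsilon/2\ge(g(y_t)-\epsilon/2)/\alpha>0$. If $g(y_t)>\tau_i\ge\epsilon$, this quantity exceeds $\tau_i/(2\alpha)=8\delta_i$. ■

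**Lemma 6 (Common centroid)** *If $\int\mu_t>0$, then $\Phi_t$ has a minimizer, and every $\tilde\nu_t^i$ has mean $z_t$.*

**Proof** The function $\mu_t$ is bounded with compact support, and $\nu_t^i\le e^{t/8}\nu_0^i$. Thus $\Phi_t$ is finite and smooth.

The first term of (2) is at least $\log\int\mu_t-2\sum_ik_i\|\theta_i\|$. The continuous positive function $\nu_t^i$ is bounded away from zero on $\mathbb B(0,5)$. Integrating over the unit ball centered at $-4\theta_i/\|\theta_i\|$ gives
$$\log\int e^{-\langle\theta_i,w\rangle}\nu_t^i\ge3\|\theta_i\|-C_{t,i},$$
where $C_{t,i}$ does not depend on $\theta$. So $\Phi_t$ is coercive and attains its minimum. There its gradient in $\theta_i$, which equals $k_i(\mathbb E_{\tilde\mu_t}w-\mathbb E_{\tilde\nu_t^i}w)$, vanishes. ■

**Lemma 7 (Decrease of the potential)** *Every executed iteration satisfies*
$$\Phi_{t+1}^*\le\Phi_t^*-\frac14\mathbb 1_{\{\text{cut}\}}-\frac{\alpha d}{5}\mathbb 1_{\{\text{move}\}}-\frac18\sum_ik_i\mathbb 1_{\{g(y_t)>\tau_i\}}.$$

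**Proof** Evaluating $\Phi_{t+1}$ at the minimizer of $\Phi_t$ gives
$$\Phi_{t+1}^*-\Phi_t^*\le\log\mathbb E_{\tilde\mu_t}\frac{\mu_{t+1}}{\mu_t}+\sum_ik_i\log\mathbb E_{\tilde\nu_t^i}\frac{\nu_{t+1}^i}{\nu_t^i}.$$
The tilted densities are log-concave, and $\mu_{t+1}\le\mu_t$.

At a cut, Lemma 5 shows that $\mu_{t+1}$ vanishes on a closed half-space containing $(z_t,\zeta_t)$. By (4), the first term is at most $\log(1-1/e)\le-1/4$.

At a move, consider points with $\zeta_t\le\zeta<f(x_t)$. They have $\tilde\mu_t$-mass at least $1/e$ by (4), and they satisfy
$$f(x_{t+1})-\zeta\le f(x_t)-\zeta-\alpha\big(f(x_t)-\zeta_t\big)\le(1-\alpha)\big(f(x_t)-\zeta\big).$$
On these points $\mu_{t+1}\le e^{-\alpha d}\mu_t$. Since $\alpha d\le1$, the first term is at most
$$-e^{-1}(1-e^{-\alpha d})\le-e^{-1}(1-e^{-1})\,\alpha d\le-\alpha d/5.$$

Finally, suppose $g(y_t)>\tau_i$. Lemmas 5 and 6 and inequality (4) show that $\hat\ell-\epsilon/2\ge8\delta_i$ with $\tilde\nu_t^i$-probability at least $1/e$. By (3),
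$$\log\mathbb E_{\tilde\nu_t^i}\frac{\nu_{t+1}^i}{\nu_t^i}\le\frac18+\log\big(1-e^{-1}(1-e^{-1})\big)\le-\frac18.$$
For all other $i$, the function $\nu_t^i$ is unchanged. ■

**Lemma 8 (Lower bound on the potential)** *If $f(x_t)>f(w^*)+\epsilon$, then $\Phi_t^*\ge-4dL$.*

**Proof** Write $f^*=f(w^*)$ and let
$$A=\mathbb B(w^*,\epsilon/4)\times[f^*+\epsilon/2,\ f^*+3\epsilon/4].$$
Since $f(0)-1\le f^*$ and $f^*+\epsilon<f(x_t)\le f(0)$, we have $A\subset K_0$. Every $(w,\zeta)\in A$ satisfies $g(w)+\epsilon/4\le\epsilon/2$ and $f(w)+\epsilon/4\le\zeta$. By Lemma 4, $A$ survives all cuts.

On $A$ we have $\mu_t\ge(\epsilon/4)^d/\operatorname{vol}(\mathcal X)$, and $\operatorname{vol}(A)/\operatorname{vol}(\mathcal X)=(\epsilon/8)^d\epsilon/4$. Jensen's inequality for the uniform distribution on $A$ therefore gives
$$\log\int e^{\langle\sum_ik_i\theta_i,w\rangle}\mu_t\ge\sum_ik_i\langle\theta_i,w^*\rangle-3dL.\tag{5}$$

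Next let $Q_i=\mathcal N(w^*,\delta_i^2I)$. Since $\|w^*\|\le1$,
$$\mathrm{KL}(Q_i\|\nu_0^i)=\frac12\Big[N_d(\delta_i)+\frac{d\delta_i^2+\|w^*\|^2}{\delta_i^2+1/d}-d\Big]\le\frac12N_d(\delta_i).$$
Each $\hat\ell$ in (3) is 2-Lipschitz and satisfies $\hat\ell(w^*)\le\epsilon/4$. Hence $\mathbb E_{Q_i}[\hat\ell-\epsilon/2]_+\le2\delta_i/\sqrt{2\pi}\le\delta_i$, and so $\mathbb E_{Q_i}\log(\nu_t^i/\nu_0^i)\ge0$. Jensen's inequality under $Q_i$ now yields
$$\log\int e^{-\langle\theta_i,w\rangle}\nu_t^i\ge\mathbb E_{Q_i}\log\frac{e^{-\langle\theta_i,w\rangle}\nu_t^i}{Q_i}\ge-\langle\theta_i,w^*\rangle-\frac12N_d(\delta_i).\tag{6}$$
Substitute (5) and (6) into (2). The terms in $\theta$ cancel, and $\sum_ik_iN_d(\delta_i)=dL$. Thus $\Phi_t(\theta)\ge-\frac72dL$ for every $\theta$. ■

### A.2. Main Theorem FedSCP — Upper Bound

**Proof of Theorem 1** We have $\Phi_0^*\le\Phi_0(0)\le0$. By Lemma 7, each iteration lowers the potential by at least a fixed positive amount, so the algorithm stops. Lemma 8 and the invariant $g(x_t)\le\epsilon/2$ show that its output is an $\epsilon$-solution.

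Before the last executed iteration, the potential has fallen by at most $4dL$. By Lemma 7, there are at most $16dL+1$ cuts and at most $20L/\alpha+1=T/2+1$ moves. Including initialization, the expected number of rounds is at most
$$T/2+2+(1+\Gamma)(16dL+1)\le T/2+35\,\Gamma dL\le T.$$

Since $\|y_t-x_t\|\le4\alpha$, every query satisfies $g\le\epsilon/2+4\alpha$. This is the peak bound.

Only the points $y_t$ can be violations. Let $V_i'$ count the iterations before the last one in which $g(y_t)>\tau_i$. Lemma 7 gives $\frac18\sum_ik_iV_i'\le4dL$, that is,
$$\sum_i\omega_iV_i'\le32\sum_i\omega_iN_d(\delta_i).$$
If the last query exceeds level $\tau_i$, the peak bound forces $4\alpha>\tau_i/2$. Then $\delta_i<1/2$ and $N_d(\delta_i)\ge d\log(1+4/d)>1$. The last iteration therefore adds at most $\sum_i\omega_iN_d(\delta_i)$, which gives the constant 33. The single-level statement follows from $N_d(\delta/a)\le a^2N_d(\delta)$ for $a\ge1$. ■

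### A.3. Main Theorem — Lower Bound

#### A.3.1. THE HARD INSTANCES

Let $B=\lceil48T\rceil\le49T$ and $\bar R=R/4704$. Since $R\ge2^{17}$, we have $\bar R\ge27$. Choose
$$p=\min\{d-1,\lfloor(\bar R/27)^2\rfloor\},\qquad r=\lfloor\log_{27}(\bar R/\sqrt p)\rfloor,\qquad M=pr.$$
Then $p,r\ge1$. As $4704=96\cdot49$, we also have
$$96\,\epsilon B\,27^r\sqrt p\le1.\tag{7}$$
Moreover,
$$M\ge c\,d\log(1+R^2/d)=c\,N_d(\epsilon T).\tag{8}$$
Indeed, if $p=\lfloor(\bar R/27)^2\rfloor$, then $M\ge cR^2$. Otherwise $p=d-1\ge d/2$ and $27^{r+1}>\bar R/\sqrt d$, so $\log(1+R^2/d)\le Cr$.

Write $w=(u_0,u_1,\dots,u_{d-1})$ and $s=u_0/\sqrt p$. Every client has the objective $f_j(w)=|u_0-1/2|$.

For each block $i\in[p]$ and depth $l\in[r]$, draw an independent *letter* $(\sigma_{il},b_{il})$ uniformly from $\{\pm1\}\times\{0,\dots,B-1\}$. Put
$$\vartheta_{il}=-\sum_{l'<l}\sigma_{il'}3^{-l'}\quad(1\le l\le r+1),\qquad\beta=4\epsilon B.$$
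For a parity $\pi\in\{0,1\}$, define
$$o_\pi(b)=\beta+4\epsilon b+3\epsilon\,\mathbb 1_{\{b\not\equiv\pi\ (\mathrm{mod}\ 2)\}}.$$
This offset is strictly increasing in $b$ and lies in $[\beta,2\beta)$. Define the *pieces* and the constraints
$$P_{il}^\pi(w;\sigma,b)=9^{-l}\Big(\sigma(u_i-\vartheta_{il}s)+\tfrac12\,3^{-l}|s|\Big)-o_\pi(b),$$
$$g^\pi(w)=\max\Big\{0,\ \max_{i,l}P_{il}^\pi(w;\sigma_{il},b_{il})\Big\}.$$
Client $j$ holds $g_j=g^{j\bmod2}$. These functions are convex and 1-Lipschitz, vanish at 0, and satisfy $|g^0-g^1|\le3\epsilon$. Each parity contains at least a third of the clients, so
$$g\ge\tfrac13\max\{g^0,g^1\}.\tag{9}$$

Let $w^*$ have $u_0=1/2$, $u_i=\vartheta_{i,r+1}s$ for $i\in[p]$, and all other coordinates zero. Since $|\vartheta_{i,r+1}|\le1/2$, its norm is below 1. Since $\sigma_{il}(\vartheta_{i,r+1}-\vartheta_{il})\le-\frac123^{-l}$, all pieces are negative at $w^*$. Thus $f(w^*)=g(w^*)=0$, and Assumption 1 holds.

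At a query, rank the pieces and the zero function by value. Break ties in favor of the zero function, then by the index $(i,l)$, and then by sign. The oracle returns the value and a subgradient of the top-ranked function, using $\operatorname{sign}(0)=0$ for $|s|$.

Finally, set
$$H_{il}(w)=9^{-l}\big(|u_i-\vartheta_{il}s|+\tfrac123^{-l}|s|\big).$$
Because $|\vartheta_{i,l+1}-\vartheta_{il}|=3^{-l}$, the triangle inequality gives
$$H_{i,l+1}(w)\le H_{il}(w)/3\qquad\text{for all }w.\tag{10}$$

#### A.3.2. ANSWERING QUERIES LAZILY

We describe a simulator that answers queries while inspecting as little of the instance as possible. In each block it has *exposed* an initial segment of the letters. The first unexposed letter, if there is one, is *active*. Its *candidates* are the values $(\sigma,b)$ not yet excluded. The piece corresponding to a candidate depends only on exposed letters, so the simulator can evaluate and rank it.

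On a query $w$ from parity $\pi$, the simulator repeats the following step as long as some candidate outranks the zero function and all exposed pieces.

> *Test* whether the top-ranked candidate is the true letter. If it is, call the test a *hit* and expose the letter. Otherwise exclude the candidate. If $B$ candidates of that letter have now been excluded, expose the letter.

It then answers using the top-ranked function among zero and the exposed pieces.

**Lemma 9 (Lazy oracle)** *(a) Every answer agrees with the true oracle. (b) Each pair $(w,\pi)$ causes at most one hit during the entire run. (c) After an $\epsilon$-solution is queried, all $M$ letters are exposed.*

**Proof** Suppose all candidates of an active letter $(i,l)$ have value at most $v$ at $w$, where $v\ge0$. Fewer than $B$ candidates have been excluded, so each sign retains a candidate. For one sign, that candidate has value greater than $H_{il}(w)-2\beta$. Therefore
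$$H_{il}(w)<v+2\beta.\tag{11}$$
By (10), every deeper piece of block $i$, whatever the hidden letters are, has value at most
$$H_{il}(w)/3-\beta<v/3\le v.\tag{12}$$

(a) When the loop stops, let $v$ be the value of the selected function. The true piece of each active letter corresponds to a candidate, so it ranks below the selected function. All deeper pieces rank below it by (12).

(b) Apply the same argument just before a hit, with $v$ the value of the tested candidate. It shows that the piece being hit is the true top-ranked piece of $g^\pi$ at $w$. This piece is unique, and its letter stays exposed afterwards.

(c) An $\epsilon$-solution has $u_0\ge1/4$. By (9), the answer there has value $v\le3\epsilon<\beta$. If a letter remained active, (11) would give $H_{il}(w)<3\beta$. But (7) gives
$$H_{il}(w)\ge\frac{27^{-r}}{8\sqrt p}\ge12\epsilon B=3\beta.\qquad■$$

#### A.3.3. COUNTING VIOLATIONS

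**Proof of Theorem 2** Run the protocol on the random instance, and let $\mathsf T$ be its number of rounds. Within each round, process all queries of parity 0 and then all queries of parity 1. This is legitimate because clients do not communicate during their local computation. Append the output as a last query of parity 0. The queries now form $2\mathsf T+1$ *turns*, each of a single parity.

Condition on the protocol's random seed and on all earlier tests and exposures. These determine the next test. They impose separate restrictions on the independent letters, so the tested letter is uniform on its remaining candidates. There are between $B+1$ and $2B$ of these. Hence every test is a hit with conditional probability in $[1/(2B),1/B]$.

Let $Y\le BM$ be the total number of tests. A letter is exposed either by a hit or after $B$ failed tests. By Lemma 9(c) and the success probability,
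$$M/2\le\mathbb E[\text{number of exposed letters}]\le2\,\mathbb EY/B.\tag{13}$$

Call a test of $(\sigma,b)$ from parity $\pi$ *foreign* if $b\not\equiv\pi\pmod2$, and let $Y_F$ count the foreign tests. A tested candidate has positive value, because it outranks the zero function. At a foreign hit, the corresponding piece of $g^{1-\pi}$ is larger by $3\epsilon$. By (9), the query point is a violation. By Lemma 9(b), each distinct point causes at most two hits. Therefore
$$\frac{\mathbb EY_F}{2B}\le\mathbb E[\text{number of foreign hits}]\le2\,\mathbb EV.\tag{14}$$

Fix a letter and a sign. Both $o_0$ and $o_1$ are strictly increasing, so the offsets are tested in the order $b=0,1,2,\dots$. Within one turn these tests alternate between foreign and non-foreign. The non-foreign tests of that turn therefore outnumber the foreign ones by at most one, however many local steps are taken. Summing over the $2M$ pairs of a letter and a sign, and over all turns,
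$$Y\le2Y_F+2M(2\mathsf T+1).\tag{15}$$

Combine (13)–(15) with $\mathbb E[2\mathsf T+1]\le3T$ and $B\ge48T$:
$$\frac M2\le16\,\mathbb EV+\frac{12MT}{B}\le16\,\mathbb EV+\frac M4.$$
Thus $\mathbb EV\ge M/64$ on average over the instances, and hence on at least one of them. Inequality (8) completes the proof. ■

### A.4. Number and Total Size of Violations

**Proof of Corollary 3** The bounds on $V^*$ are Theorems 1 and 2.

For the upper bound on $S^*$, take $\tau_i=\omega_i=2^{i-1}\epsilon$ and choose $m$ with $2^m\epsilon\ge2$. Since $g\le2$ on $\mathcal X$, we have $[g-\epsilon]_+\le\sum_i\tau_i\mathbb 1_{\{g>\tau_i\}}$ there. Theorem 1 gives
$$S\le\frac{33\cdot640L}{T}\sum_i\delta_iN_d(\delta_i).$$
Put $a_i=\delta_i\sqrt d$. Using $\log(1+x)\le\min\{x,4x^{1/4}\}$,
$$\delta_iN_d(\delta_i)=\sqrt d\,a_i\log(1+a_i^{-2})\le\sqrt d\min\{1/a_i,\ 4\sqrt{a_i}\}.$$
The $a_i$ double at each step, so the sum is at most $\min\{C\sqrt d,2/\delta_1\}$. Since $2/\delta_1=1280RL$, the upper bound follows.

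For the lower bound, set $R'=\min\{R/2,2^{17}\sqrt d\}\ge2^{17}$ and $\tau=1/(TR')\ge2\epsilon$. Every $\epsilon$-solution is a $\tau$-solution. Theorem 2 with tolerance $\tau$ therefore gives an instance on which
$$\mathbb EV(\tau)\ge c\,d\log(1+R'^2/d)\ge c'R'^2,$$
where the last step uses $R'^2/d\le2^{34}$. Each point counted by $V(\tau)$ contributes at least $\tau/2$ to $S$. Hence $\mathbb ES\ge c'R'/(2T)\ge c''\min\{\sqrt d,R\}/T$. ■
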